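\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm2e}
\usepackage{hyperref}

\newcommand{\tomato}{\textsc{ToMATo}}
\newcommand{\tomatomp}{\textsc{ToMAToMP}}
\newcommand{\pareto}{\textsc{PareToMATo}}
\newcommand{\dgm}{\mathrm{Dgm}}
\newcommand{\core}{\mathrm{core}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\linefam}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{\pareto: Robust Multi-Parameter Topological Clustering\\ without Slice Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

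\begin{abstract}
The \tomatomp\ algorithm of Andrianirina and Carri\`ere clusters a graph carrying several functions. It runs \tomato\ along diagonal lines, matches the persistence diagrams, and takes a vote. Its robustness theorem needs a common prominence gap on all lines and distinct diagram points, and it only controls the intersection of the cluster cores over the lines. We show that the algorithm can lose clusters even under these hypotheses. \textbf{In this article, we introduce \pareto, a variant whose robustness does not require a prominence gap on the lines.} Each point is examined on the line through its own function values, and the clusters are read from a single stable persistence diagram. For two generic functions, the modes of every line land in distinct clusters, which no algorithm can guarantee for three functions. When a common gap does exist, we obtain the right number of clusters, each containing the \emph{union} of its cores over all lines, with optimal constants under perturbation. As a corollary, the admissible spacing of lines for two functions goes from $1/16$ of the gap to the optimal $1/2$.
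\end{abstract}

%--------------------------------------------------
\section{Introduction}

Topological clustering groups the vertices of a graph around the prominent peaks of a function. Its standard algorithm, \tomato~\cite{CGOS}, measures prominence with persistent homology (PH). It is robust when no prominence falls between a noise level $d_1$ and a signal level $d_2$.

Many datasets carry several functions $f_1,\dots,f_p$, such as the expressions of several genes. Every diagonal line of $\R^p$ then defines a single function, called a \emph{slice}. The \tomatomp\ algorithm of Andrianirina and Carri\`ere~\cite{AC} clusters the slices of a finite family of lines, identifies the clusters across lines with an MMA decomposition~\cite{MMA}, and gives each point its most frequent label.

\paragraph{Limitations of \tomatomp.}
The robustness theorem~\cite[Theorem 2]{AC} has three limitations. First, its hypotheses are strong. Assumption (A1) asks for the same gap $(d_1,d_2)$ on every line, and so excludes any mode that fades as the line moves. Relaxing it is posed as an open problem in~\cite{AC}. Assumption (A2) asks that prominent diagram points stay apart. Second, the theorem only locates points that are in the core of a cluster on \emph{every} line, and there may be no such point. Third, its count of the clusters is incorrect as stated. We show that the diagram matching and the vote can each lose a cluster under (A1) and (A2). Our guarantees therefore concern an algorithm in which these two steps are replaced.

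\paragraph{Contributions.}
We propose \pareto, which takes all diagonal lines into account in time polynomial in $p$ and in the size of the graph. In particular:
\begin{enumerate}
\item[$(i)$] We prove robustness without (A1) or (A2). The radius of robustness is read from one stable diagram. For every input, some choice of parameters gives a radius bounded below in terms of a covering number (Theorem~\ref{thm:main}).
\item[$(ii)$] For two generic functions, again without (A1) or (A2), we prove that the output separates the modes of all lines simultaneously (Theorem~\ref{thm:two}).
\item[$(iii)$] We prove that a mode which is well separated on all lines is recovered whatever the other modes do. If all modes are of this kind, the number of clusters is correct and each cluster contains the union of its cores (Theorem~\ref{thm:sheets} and Corollary~\ref{cor:finite}).
\item[$(iv)$] We give the two counterexamples mentioned above, together with lower bounds that hold for every algorithm (Section~\ref{sec:examples}).
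\end{enumerate}

\paragraph{Related work.}
The closest work is~\cite{AC}, and we know of no later improvement of its theorem. Chazal et al.~\cite{CGOS} proved the stability of cores for one function, and the offset $d_1$ in our cores goes back to them. Rolle and Scoccola~\cite{RS} proved stability for the flat clustering of a chosen slice, which compares nearby slices. Our results also compare slices that are far apart. Pareto optima and their basins on graphs were studied by Stadler and Flamm~\cite{SF}, and components of Pareto critical cells by Brouillette~\cite{Bro}. Elder-rule staircodes~\cite{CKMW} attach a region of parameters to each data point, as we do, in order to encode the barcodes of slices. Exchanges caused by the elder rule are familiar from vineyards~\cite{CEM}, and the monodromy of diagram points is studied in~\cite{CEF,Hic,GM}. We use the same covering-space viewpoint for modes. We also borrow the $h$-maxima transform from mathematical morphology~\cite{Vin}, and convex hulls and projections from tropical geometry~\cite{DS}.

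\paragraph{Plan.}
Section~\ref{sec:background} fixes notation and recalls the statement of~\cite{AC}. Section~\ref{sec:pareto} presents the algorithm and its guarantees. Section~\ref{sec:examples} contains the examples and Section~\ref{sec:conclusion} some open questions. The proofs of the guarantees are in the appendices.

%--------------------------------------------------
\section{Background}\label{sec:background}

Throughout, $G=(V,E)$ is a finite graph whose $n\geq1$ vertices are the data points.

\paragraph{Notations.}
For $F:V\to\R$, let $m_F(x,y)$ be the maximum, over paths from $x$ to $y$, of the minimum of $F$ on the path. It is $-\infty$ if there is no path, and $m_F(x,x)=F(x)$. The set
\[
K_F(x,t):=\{y\in V: m_F(x,y)>t\}
\]
is the component of $x$ in the subgraph induced by $\{F>t\}$. For a fixed $F$, two such sets that meet are nested. Vectors are compared coordinatewise, $\wedge$ is the coordinatewise minimum, and $\one=(1,\dots,1)$.

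\paragraph{Persistence-Based Clustering: \tomato.}
We describe modes as sets of vertices, which takes care of ties.

\begin{definition}
Let $\theta>0$. A vertex $x$ is a \emph{$\theta$-summit} of $F$ if it maximizes $F$ on $K_F(x,F(x)-\theta)$. In that case, the set of all maximizers is called a \emph{$\theta$-mode}, and $F(x)$ is its \emph{height}.
\end{definition}

The $\theta$-modes partition the $\theta$-summits. Two $\theta$-summits $x,y$ lie in the same mode if and only if $m_F(x,y)>\min\{F(x),F(y)\}-\theta$. For any vertex $x$, the maximizers of $F$ on $K_F(x,F(x)-\theta)$ are $\theta$-summits. We call this last fact \emph{climbing}. With threshold $\theta$, \tomato\ assigns to each vertex a $\theta$-summit, its \emph{root}, and clusters the vertices by their roots. See Appendix~\ref{app:background}.

\paragraph{Single-Parameter PH.}
Let $\dgm_0(F)$ be the persistence diagram (PD) of the superlevel sets of $F$. The \emph{prominence} of a point is the length of its bar, which is infinite for essential points. By the elder rule, the number of $\theta$-modes equals the number of points of prominence at least $\theta$.

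\begin{definition}[{after~\cite{CGOS}}]
Let $0<d_1<d_2$. The function $F$ is \emph{$(d_1,d_2)$-separated} if no point of $\dgm_0(F)$ has prominence in $[d_1,d_2)$.
\end{definition}

We use the stability theorem~\cite{CEH,CEM}: the bottleneck distance $d_b$ between the PDs of two filtrations of a finite complex is at most the sup-distance between the filtration values. It has the following consequence.
\begin{enumerate}
\item[(St)] If $F$ is $(d_1,d_2)$-separated and $\|F-F'\|_\infty\leq\eps<(d_2-d_1)/4$, then $F'$ is $(d_1+2\eps,d_2-2\eps)$-separated, with the same number of PD points above the gap.
\end{enumerate}
The $\theta$-modes of a separated function are the same for all $\theta\in[d_1,d_2]$ (Lemma~\ref{lem:separated}), and we call them its \emph{modes}. The \emph{core} of a mode $M$ with offset $t>0$ is
\[
\core_F(M,t):=\{x\in V: M\text{ is the only mode that meets }K_F(x,F(x)-t)\}.
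\]
Informally, it is the part of the peak lying at least $t$ above the level where $M$ first joins another mode. It contains $M$ if $t\leq d_2$.

\paragraph{Multi-parameter PH.}
Let $f=(f_1,\dots,f_p):V\to\R^p$, and write $\|f\|_\infty=\max_j\|f_j\|_\infty$. The \emph{slice} of $f$ along the diagonal line $a+\R\one$ is
\[
F_a:=\min_{1\leq j\leq p}(f_j-a_j).
\]
Moving $a$ along its line changes $F_a$ by a constant. Each $f_j$ is a slice, obtained by making the other coordinates of $a$ very negative. We measure distances between lines in $\|\cdot\|_\infty$. Lines at distance $\eta$ then have slices at sup-distance at most $\eta$, up to a constant. For $p=2$ we index the lines by $\lambda\in\R$ and write $F_\lambda:=\min\{f_1-\lambda,f_2+\lambda\}$. The distance between two lines is then $|\lambda-\lambda'|$.

\paragraph{The statement of~\cite[Theorem 2]{AC}.}
Consider an ordered family $\linefam$ of lines at spacing $\eta$. Consecutive PDs are matched optimally and compatibly, the latter meaning that matched bars, drawn on their lines, have no strictly comparable corresponding endpoints. The assumptions are:
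\begin{enumerate}
\item[(A1)] the slices of $\linefam$ are all $(d_1,d_2)$-separated;
\item[(A2)] $\eta\leq\min\{(d_2-d_1)/16,d^*\}$, where $2d^*$ is the smallest distance between two prominent points of a same PD.
\end{enumerate}
The stated conclusions are that $(i)$ the prominent points are matched bijectively and uniquely, $(ii)$ their number $N$ is the number of clusters of \tomatomp, and $(iii)$ each cluster contains the intersection over $\linefam$ of the upper parts of the corresponding \tomato\ clusters.

%--------------------------------------------------
\section{\pareto: Algorithm and Guarantees}\label{sec:pareto}

\subsection{The \pareto\ algorithm}\label{sec:algorithm}

Among all slices that vanish at a point $x$, there is a smallest one, namely $F_{f(x)}$. So if $x$ is a summit on some line, it is a summit on the line through $f(x)$. Such a point is a local Pareto maximum in a persistent sense: one cannot improve all the functions without first losing at least the threshold in one of them. Likewise, there is a smallest slice that is nonnegative at two given points. We set
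\[
H_{xy}:=F_{f(x)\wedge f(y)},\qquad H_x:=H_{xx}=F_{f(x)}.
\]
Fix a prominence threshold $\tau>0$, and let
\[
e_F(x):=\max_{z\in V}\ \min\{F(z),\ m_F(x,z)+\tau\}.
\]
Up to the constant $\tau$, this is the $h$-maxima transform~\cite{Vin}. By definition,
\begin{equation}\label{eq:e}
e_F(x)\leq t\iff F\leq t\text{ on }K_F(x,t-\tau).
\end{equation}
Moreover, $e_F(x)\geq F(x)$, with equality exactly at the $\tau$-summits.

\begin{definition}
For $x,y\in V$, possibly equal, let
\[
w(x,y):=\max\{e_{H_{xy}}(x),\ e_{H_{xy}}(y),\ -m_{H_{xy}}(x,y)-\tau\}\in[0,+\infty].
\]
For $s\geq0$, the \emph{summit graph} $\Gamma_s$ has vertices $\{x:w(x,x)\leq s\}$ and edges $\{xy:x\neq y,\ w(x,y)\leq s\}$. The \emph{summit diagram} $\D_\tau(f)$ is the degree-$0$ PD of the increasing filtration $(\Gamma_s)_{s\geq0}$.
\end{definition}

The weight $w(x,y)$ measures how far $x$ and $y$ are from sharing a mode of $H_{xy}$. Since $H_x\leq H_{xy}$ and $e_F$ is monotone in $F$, one has $w(x,x)\leq w(x,y)$, so $\Gamma_s$ is indeed a graph.

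Algorithm~\ref{alg:pareto} uses two tolerances $0\leq\alpha\leq\beta$, with $\alpha<\tau$. They are chosen by looking at $\D_\tau(f)$. For separated slices one can simply take $\alpha=\beta=0$.

\begin{algorithm}[h]
\caption{The \pareto\ algorithm}\label{alg:pareto}
\KwData{$G,f,\tau,\alpha,\beta$}
\KwResult{a clustering of $V$}
Compute $w$ and the connected components of $\Gamma_\beta$\;
\For{$x\in V$}{
$r(x)\leftarrow$ root of $x$ given by \tomato\ for $H_x$ with threshold $\tau-\alpha$\;
Label $x$ with the component of $\Gamma_\beta$ that contains $r(x)$\;
}
\end{algorithm}

Lemma~\ref{lem:roots} shows that $r(x)$ is always a vertex of $\Gamma_\beta$. Each weight requires one slice and two bottleneck path searches. The running time is thus $O(n^2(np+(n+|E|)\log n))$, whereas a grid of lines with a given spacing has size exponential in $p$.

\subsection{Theoretical Robustness of \pareto}\label{sec:theory}

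Our main result makes no assumption on the slices. Define the \emph{margin}
\[
\mu:=\min\Big\{\frac{\beta-\alpha}{2},\ \min_{(b,d)\in\D_\tau(f)}\big|\min\{\alpha-b,\ d-\beta\}\big|\Big\}.
\]
It is the distance from the summit diagram, diagonal included, to the boundary of the quadrant $\{b\leq\alpha,\ d>\beta\}$.

\begin{theorem}[Robustness of \pareto]\label{thm:main}
Let $f,g:V\to\R^p$ satisfy $\|f-g\|_\infty\leq\eps$. Let $\Gamma_s$ and $\mu$ be those of $f$. Then:
\begin{enumerate}
\item[$(i)$] The vertices of $\Gamma_0$ are exactly the points that are $\tau$-summits of some slice of $f$, and
\[d_b(\D_\tau(f),\D_\tau(g))\leq2\eps.\]
\item[$(ii)$] The number $N$ of clusters computed from $f$ is the number of points $(b,d)\in\D_\tau(f)$ with $b\leq\alpha$ and $d>\beta$.
\item[$(iii)$] If $2\eps<\mu$, then $g$ also yields $N$ clusters. After renumbering, the two clusterings agree on the vertex set of $\Gamma_{\alpha-2\eps}$, which meets every cluster. They also agree at every $x$ such that the vertices of $\Gamma_{\alpha+2\eps}$ in $K_{H_x}(x,\alpha-\tau-2\eps)$ lie in a single component of $\Gamma_\beta$.
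\item[$(iv)$] Let $0<\omega\leq\tau$. Suppose that $V$ is covered by $k$ connected subgraphs, on each of which every $f_j$ varies by at most $\omega$. Then $\mu\geq\omega/(2k)$ for some $\alpha\in(0,\omega)$ and $\beta=3\omega-\alpha$.
\end{enumerate}
\end{theorem}

For two functions, the clusters can be described exactly in terms of the slices, even when modes appear and disappear.

\begin{theorem}[Two functions]\label{thm:two}
Let $p=2$, let $f_1$ and $f_2$ be injective, and let $\alpha=\beta=0$. Let $\tau>0$ differ from the finitely many numbers $-m_{H_{xy}}(x,y)$. Then:
\begin{enumerate}
\item[$(i)$] On every line, each $\tau$-mode is contained in a cluster, and distinct $\tau$-modes are contained in distinct clusters.
\item[$(ii)$] For every cluster, the lines on which it contains a $\tau$-mode form a nonempty closed interval.
\end{enumerate}
\end{theorem}

We now return to arbitrary $p$, and state a version of separation that concerns one mode at a time.

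\begin{definition}
Let $M$ be a $d_1$-mode of $F$ with height $h$. Its \emph{cap} is $U:=K_F(u,h-d_2)$, for any $u\in M$. The mode is \emph{isolated} if every $d_1$-summit in $U$ belongs to $M$. A \emph{$(d_1,d_2)$-sheet} of $f$ is a family $(M_a)_{a\in\R^p}$, where $M_a$ is an isolated mode of $F_a$, such that $M_b\subseteq M_a$ for all $b$ in some neighborhood of each $a$.
\end{definition}

The last condition is a form of continuity: a small move of the line can only break ties inside the mode. Over a long range of lines, a sheet may travel far in the graph.

\begin{theorem}[Union of cores]\label{thm:sheets}
Let $0<d_1<\tau<d_2$ and $0\leq\alpha\leq\beta<\gamma:=\min\{\tau-d_1,(d_2-\tau)/2\}$.
\begin{enumerate}
\item[$(i)$] For every $(d_1,d_2)$-sheet $(M_a)$, there is a cluster $C$ such that, for all $a$, the $\tau$-summits of $F_a$ lying in $C$ are exactly the points of $M_a$. Moreover, if $\|f-g\|_\infty\leq\eps<(d_2-d_1)/4$, then the maximizers of the slices of $g$ on the caps of the $M_a$ form a $(d_1+2\eps,d_2-2\eps)$-sheet of $g$.
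\end{enumerate}
Assume now that all slices of $f$ are $(d_1,d_2)$-separated. Then:
\begin{enumerate}
\item[$(ii)$] All slices have the same number $N$ of modes. There are sheets $M^1,\dots,M^N$, unique up to order, such that $M^1_a,\dots,M^N_a$ are the modes of $F_a$ for every $a$. The algorithm returns exactly $N$ clusters $C_1,\dots,C_N$, and
\[
\bigcup_{a\in\R^p}\core_{F_a}(M^i_a,d_1)\subseteq C_i.
\]
\item[$(iii)$] Let $\|f-g\|_\infty\leq\eps$ and $d_1+2\eps<\tau<d_2-2\eps$. Run on $g$ with $\alpha=\beta=0$, the algorithm returns exactly $N$ clusters $\tilde C_1,\dots,\tilde C_N$, and
\[
\bigcup_{a\in\R^p}\core_{F_a}(M^i_a,d_1+4\eps)\subseteq\tilde C_i.
\]
\end{enumerate}
\end{theorem}

In particular, cores with different labels are disjoint even when they come from distant lines. With $\tau=(d_1+d_2)/2$, item $(iii)$ covers every $\eps<(d_2-d_1)/4$. No algorithm can improve this constant or the offset $d_1+4\eps$ (Example~\ref{ex:sharp}).

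Separation is a special case of a positive margin. Indeed, by Theorem~\ref{thm:main}$(ii)$ and Theorem~\ref{thm:sheets}$(ii)$, every point of $\D_\tau(f)$ then has either $b=0$ and $d\geq\gamma$, or $b\geq\gamma$. Hence $\mu\geq\gamma/4$ for $(\alpha,\beta)=(\gamma/4,3\gamma/4)$. Example~\ref{ex:fading} shows that the converse fails.

\subsection{Applications to the setting of \tomatomp}

\paragraph{Finite families of lines.}
Suppose that one only trusts a family $\linefam$ of lines, passing through $a^1,\dots,a^L$. We then run Algorithm~\ref{alg:pareto} on the tuple of slices $\hat f:=(F_{a^1},\dots,F_{a^L})$.

\begin{corollary}\label{cor:finite}
Assume {\rm(A1)} and one of the following:
\begin{enumerate}
\item[$(a)$] $p=2$, and consecutive lines are at distance at most $\eta<(d_2-d_1)/2$. Set $\rho:=\eta/2$.
\item[$(b)$] The lines of $\linefam$ meet an axis-parallel box, and every diagonal line meeting the box is within $\eta<(d_2-d_1)/4$ of one of them. Set $\rho:=\eta$.
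\end{enumerate}
Then all slices $F_{a^l}$ have the same number $N$ of modes, and these can be labeled $M_l^1,\dots,M_l^N$ so that the following holds. For every $g$ with $\|f-g\|_\infty\leq\eps<(d_2-d_1)/4-\rho$, the algorithm run on $\hat g$ with $\tau=(d_1+d_2)/2$ and $\alpha=\beta=0$ returns exactly $N$ clusters, and the $i$-th one contains
\[
\bigcup_{l=1}^L\core_{F_{a^l}}(M^i_l,\ d_1+2\rho+4\eps).
\]
\end{corollary}

Compared with~\cite[Theorem 2]{AC}, the condition on $d^*$ has disappeared, $1/16$ has become $1/2$ or $1/4$, and the intersection has become a union of nonempty sets. For $p\geq3$ a mere chain of nearby lines would not suffice (Example~\ref{ex:hexagon}).

The cores of~\cite{AC} are cut at a different level from ours, but their intersection can be included as well. Take $g=f$, and reassign every point that has the same \tomato\ label on all lines of $\linefam$ to that label. By Lemma~\ref{lem:separated}, this moves no point of the unions above.

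\paragraph{Sampled functions.}
For Lipschitz functions, the radius of robustness does not deteriorate with the number of points or of functions.

\begin{corollary}\label{cor:sample}
Let $V$ be a finite subset of a metric space $X$, and let $G$ join the points at distance at most $\delta$. Let $f_1,\dots,f_p$ be $c$-Lipschitz. If $X$ is covered by $k$ sets of diameter at most $\min\{\delta,\tau/(3c)\}$, then there are $\alpha<\beta<\tau$ for which the conclusions of Theorem~\ref{thm:main}$(iii)$ hold whenever $\eps<\tau/(12k)$.
\end{corollary}

%--------------------------------------------------
\section{Examples}\label{sec:examples}

\paragraph{Lost clusters in \tomatomp.}
The first two examples satisfy the hypotheses of~\cite[Theorem 2]{AC} and contradict its item $(ii)$. In both, the birth and death values of each bar are $1$-Lipschitz functions $t(\lambda)$, and the optimal matchings follow these bars. The matchings are compatible: the endpoint $(t(\lambda)+\lambda,t(\lambda)-\lambda)$ has a nondecreasing first coordinate and a nonincreasing second one. We use that \tomato\ puts each vertex that has a higher neighbor in the cluster of its highest neighbor.

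\begin{example}[The matching]\label{ex:elder}
Let $G$ be the path $B,y,A,u,v,C$, and let
\begin{gather*}
f(A)=(0,100),\quad f(B)=(100,-7),\quad f(C)=(100,-13),\\
f(u)=f(v)=(-50,100),\quad f(y)=(-100,100).
\end{gather*}
Take the lines $\lambda=0,1,\dots,9$. The peaks $A,B,C$ have heights $-\lambda$, $\lambda-7$, $\lambda-13$. There are three bars, all of length at least $37$. Bar 1 is essential, bar 2 dies at $-100-\lambda$, and bar 3 dies at $-50-\lambda$. So (A1) and (A2) hold with $(d_1,d_2)=(1,20)$, $\eta=1$ and $N=3$.

The peaks $(A,B,C)$ carry the bars $(1,2,3)$ on four lines, $(2,1,3)$ on three lines, and $(3,1,2)$ on three lines. The vote gives label 1 to both $A$ and $B$, and returns the two clusters $\{B,y,A,u\}$ and $\{v,C\}$.
\end{example}

\begin{example}[The vote]\label{ex:vote}
Take a path $x_0,\dots,x_{20}$, a vertex $z$, and for each $i$ two vertices $y_i^\pm$, both adjacent to $x_i$ and to $z$. Let
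\[
f(x_i)=(i,-i),\quad f(y_i^+)=(100,-i-5),\quad f(y_i^-)=(i-5,100),\quad f(z)=(200,200).
\]
For $\lambda\in[0,20]$, one has $F_\lambda(x_i)=-|\lambda-i|$ and $F_\lambda(y_i^\pm)=\pm(\lambda-i)-5$. There are two bars. The essential one is born at $z$, and the other is born at the top of the path, at height at least $-1/2$. Every edge $x_iy_i^\pm$ has an endpoint of value at most $-5/2$, so the second bar has length at least $2$. The $321$ lines at spacing $1/16$ thus satisfy (A1) and (A2), with $(d_1,d_2)=(1/2,3/2)$ and $N=2$.

Here the matching follows the modes correctly. However, the $y_i^\pm$ are always clustered with $z$, and one of them is the highest neighbor of $x_i$ when $|\lambda-i|>3$. So $x_i$ is clustered apart from $z$ on at most $97$ lines, and the vote returns a single cluster.
\end{example}

By Corollary~\ref{cor:finite}, \pareto\ returns three clusters in Example~\ref{ex:elder} and two in Example~\ref{ex:vote}.

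\paragraph{Beyond separation.}
The summit diagram can certify more clusters than any single line sees.

\begin{example}\label{ex:fading}
Take the graph of Example~\ref{ex:vote} with $1\leq i\leq k$, without the edges $x_ix_{i+1}$. With $R=20k$, let
\[
f(x_i)=(10i,-10i),\quad f(y_i^+)=(R,-10i-5),\quad f(y_i^-)=(10i-5,R),\quad f(z)=(2R,2R).
\]
The vertex $x_i$ creates a bar of length $5-2|\lambda-10i|$ when this is positive. Hence each slice has at most two bars, and all prominences in $(0,5]$ occur. A gap common to all lines can only retain the mode $\{z\}$.

Let $\tau=4$. Then $w(z,z)=w(x_i,x_i)=0$. For every other pair $u,v$, one has $H_{uv}(z)\geq4$, and $u$ or $v$ is joined to $z$ in $\{H_{uv}\geq0\}$. For the pair $x_i,x_j$ with $i<j$, use the path through $y_i^+$. So all other weights are at least $4$. With $(\alpha,\beta)=(1,3)$ we obtain $k+1$ clusters and $\mu=1$.
\end{example}

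\paragraph{Optimality.}
The last two examples apply to every algorithm.

\begin{example}[The constants]\label{ex:sharp}
\emph{Offset.} Let $0<t<d_1+4\eps$, and choose $c\in[0,d_1)$ with $c+4\eps\geq t$. On the path $A,u,x,v,B$, let $f(A)=f(B)=(R,R)$ with $R$ large, and
\[
f(u)=(-c-\eps,\eps),\qquad f(x)=(-\eps,\eps),\qquad f(v)=(-\eps,-c-3\eps).
\]
Since $F_a(u)\geq F_a(x)-c$, every slice is $(d_1,d_2)$-separated, with modes $\{A\}$ and $\{B\}$. On the slice $f_2$, the point $x$ is in the core of $\{A\}$ with offset $t$. Define $f'$ by reversing the path and swapping the coordinates. For $f'$, the point $x$ is in a core of $\{B\}$. The input $g=(f+f')/2$ is within $\eps$ of both $f$ and $f'$. Theorem~\ref{thm:sheets}$(iii)$ with offset $t$ would force $x$ to be clustered with $A$ and with $B$, while keeping $A$ and $B$ apart.

\emph{Perturbation.} On a path with three vertices, take the single function with values $(h,0,h)$, where $h=(d_1+d_2)/2$. If $\eps>(d_2-d_1)/4$, it is within $\eps$ of a separated function with one mode and of another with two modes. So $N$ cannot be recovered.

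\emph{Spacing.} On the same path, let $f_1$ have values $(R,0,R)$ with $R$ large, and let $f_2=0$. The finite bar of $F_\lambda$ has length $2\lambda$ for $0<\lambda\leq R/2$. If $\eta>(d_2-d_1)/2$, two lines at distance $\eta$ can satisfy (A1) with different numbers of modes.
\end{example}

\begin{example}[Three functions]\label{ex:hexagon}
Let $G$ be the cycle $\mathbb Z/6$. Let $f_j$ vanish at $j$ and $j+3$ and equal $1$ elsewhere, so that $f_{j+3}=f_j$. Every slice of the pair $(f_j,f_{j+1})$ is $(1/10,1)$-separated, with one mode containing $j+2$ and one containing $j+5$. The sheet containing $j+2$ has cap $\{j+1,j+2\}$ on the slice $f_j$, and cap $\{j+2,j+3\}$ on the slice $f_{j+1}$.

Let $\tau=1/2$, and let $g$ be any input within $1/10$ of $(f_1,f_2,f_3)$. By Theorem~\ref{thm:sheets}$(i)$, a sheet of $(g_j,g_{j+1})$ joins the mode of $g_j$ in $\{j+1,j+2\}$ to the mode of $g_{j+1}$ in $\{j+2,j+3\}$. Consider a clustering that splits no $\tau$-mode of any slice of $g$. Its label is locally constant along a sheet, hence constant. After three steps, the two modes of $g_1$ are in the same cluster. Thus no clustering satisfies Theorem~\ref{thm:two}$(i)$, on an open set of inputs with $p=3$.

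For $g=f$, these slices also provide arbitrarily fine chains of lines satisfying (A1) and including $f_1,f_2,f_3$. The six modes of these three slices overlap cyclically, so no clustering satisfies the conclusion of Corollary~\ref{cor:finite}.
\end{example}

%--------------------------------------------------
\section{Conclusion}\label{sec:conclusion}

Examining each point on its own line replaces the separation of all slices by a margin in one stable diagram. Under separation, it turns the intersection of cores into their union. Some questions remain:
\begin{itemize}
\item We proved that the margin is sufficient for robustness, but not that it is necessary. We also do not know whether the constant $1/4$ in Corollary~\ref{cor:finite}$(b)$ is optimal.
\item Our results concern finite graphs. A version for continuous spaces would need tameness assumptions.
\item We have not run numerical experiments. Large datasets will call for a way to find the components of $\Gamma_\beta$ without computing all the weights.
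\end{itemize}

\appendix

%--------------------------------------------------
\section{Details on \tomato\ and modes}\label{app:background}

\paragraph{Persistence-Based Clustering.}
We use \tomato\ as given in~\cite[Algorithm 2]{AC}. Vertices are processed by decreasing value of $F$ and are grouped into \emph{entries}, each with a root. A vertex $v$ with no processed neighbor becomes the root of a new entry. Otherwise, $v$ joins the entry of its highest processed neighbor. Then, for each processed neighbor in turn, the entry of that neighbor and the current entry of $v$ are merged if the lower of their roots has value less than $F(v)+\theta$. The higher root is kept. Entries are connected, and each root maximizes $F$ on its entry.

\begin{lemma}\label{lem:tomato}
Let $r$ be the final root of $x$.
\begin{enumerate}
\item[$(a)$] The vertex $r$ is a $\theta$-summit, $F(r)\geq F(x)$, and $m_F(x,r)>F(x)-\theta$.
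\item[$(b)$] If $x$ lies in a component $K$ of $\{F>t\}$ with $\max_KF\geq t+\theta$, then $r\in K$.
\end{enumerate}
\end{lemma}

\begin{proof}
After $v$ has been processed, call an entry \emph{young} if its root has value less than $F(v)+\theta$. We claim that a young entry is a whole component of the processed subgraph. Apart from $v$, it is made of entries that were young at the previous step. By induction, an edge leaving it must be incident to $v$. But the two entries were merged when this edge was examined, since root values only increase. This proves the claim.

$(a)$ When exactly $\{F>F(r)-\theta\}$ has been processed, the entry of $r$ is young. It thus equals $K_F(r,F(r)-\theta)$, and $r$ is a $\theta$-summit. Next, $r$ becomes the root of $x$ either when $x$ is processed, or when it replaces a root $r_0$ at a level greater than $F(r_0)-\theta\geq F(x)-\theta$. The entry is connected at that time, which gives the bound on $m_F(x,r)$.

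$(b)$ Let $r_0\in K$ be the root of $x$ when exactly $\{F>t\}$ has been processed. If $r_0$ is replaced later, then $F(r_0)<t+\theta$. Its entry was then young, hence equal to $K$. This contradicts $\max_KF\geq t+\theta$.
\end{proof}

\paragraph{Separated functions and isolated modes.}
Both $m_F$ and $e_F$ are monotone in $F$ and commute with adding a constant. They are therefore $1$-Lipschitz in $F$ for the sup-norm.

\begin{lemma}\label{lem:separated}
Let $F$ be $(d_1,d_2)$-separated and let $\theta\in[d_1,d_2]$. The $\theta$-modes are the $d_1$-modes. They are isolated and their caps are disjoint. With threshold $\theta$, \tomato\ gives every point of $\core_F(M,t)$ a root in $M$.
\end{lemma}

\begin{proof}
Each $\theta$-mode is a nonempty union of $d_1$-modes, and there are equally many of both kinds. So they coincide. If $y$ is a summit in the cap of $M$ and $u\in M$, then $F(y)\leq F(u)$ and $m_F(u,y)>F(y)-d_2$. Hence $y$ is in the $d_2$-mode $M$, which is thus isolated. Two caps that meet are nested, so they belong to the same mode.

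Let $x\in\core_F(M,t)$, and let $h$ be the height of $M$. The union of $K_F(x,F(x)-t)$ and the cap of $M$ is a component of $\{F>t'\}$ for some $t'\leq h-d_2$, and it meets no other mode. Apply Lemma~\ref{lem:tomato}.
\end{proof}

\begin{lemma}\label{lem:isolated}
Let $M$ be an isolated mode of $F$, with height $h$ and cap $U$.
\begin{enumerate}
\item[$(a)$] The maximizers of $F$ on $U$ are the points of $M$, and $m_F(x,u)>F(x)-d_1$ for all $x\in U$ and $u\in M$.
\item[$(b)$] If $x\in U$ and $e_F(x)\leq F(x)+s$ with $s<\tau-d_1$, then $h\leq e_F(x)$, and $m_F(x,u)>h-\tau$ for all $u\in M$.
\item[$(c)$] If $F'$ is close enough to $F$, exactly one $d_1$-mode of $F'$ meets $M$. It is the set of maximizers of $F'$ on $M$.
\item[$(d)$] If $\|F-F'\|_\infty\leq\eps<(d_2-d_1)/4$, the $(d_1+2\eps)$-summits of $F'$ in $U$ are the maximizers of $F'$ on $U$. They form an isolated mode for the parameters $(d_1+2\eps,d_2-2\eps)$.
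\end{enumerate}
\end{lemma}

\begin{proof}
$(a)$ By climbing, the maximizers on $U$ are $d_1$-summits, so they lie in $M$. The sets $K:=K_F(x,F(x)-d_1)$ and $U$ are nested. If $U\subseteq K$, we are done. Otherwise, the maximizers on $K$ are $d_1$-summits in $U$, so $K$ meets $M$. The points of $M$ are connected to each other above $h-d_1\geq F(x)-d_1$, so $M\subseteq K$.

$(b)$ One has $e_F(x)\geq\min\{h,m_F(x,u)+\tau\}$, and the second term exceeds $F(x)+s$ by $(a)$. Hence $h\leq e_F(x)\leq F(x)+s$. By $(a)$ again, $m_F(x,u)>h-s-d_1>h-\tau$.

$(c)$ For $F'$ close to $F$ and all $u\in M$, one has $M\subseteq K_{F'}(u,F'(u)-d_1)\subseteq U$. Moreover, all values of $F'$ on $U\setminus M$ are below its values on $M$. The claim follows.

$(d)$ Let $u$ maximize $F'$ on $U$. Since $F'(u)\geq h-\eps$, one has $K_{F'}(u,F'(u)-d_2+2\eps)\subseteq U$. So $u$ is a $(d_1+2\eps)$-summit of $F'$ whose mode and cap lie in $U$. By $(a)$, any $x,y\in U$ satisfy $m_F(x,y)>\min\{F(x),F(y)\}-d_1$. Therefore
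\[
m_{F'}(x,y)>\min\{F'(x),F'(y)\}-d_1-2\eps,
\]
and all $(d_1+2\eps)$-summits of $F'$ in $U$ lie in the mode of $u$.
\end{proof}

%--------------------------------------------------
\section{Proofs of Section~\ref{sec:pareto}}\label{app:proofs}

A tilde denotes an object computed from $g$. We start with two lemmas.

\paragraph{The line of a point.}
For $x\in V$ and $s\geq0$, let
\[
\Lambda_s(x):=\{a\in\R^p: e_{F_a}(x)\leq F_a(x)+s\}.
\]
This is a closed union of diagonal lines. The set $\Lambda_0(x)$ consists of the lines on which $x$ is a $\tau$-summit.

\begin{lemma}\label{lem:own}
If $\Lambda_s(x)$ is nonempty, then it is connected and contains $f(x)$. In particular, it is nonempty if and only if $x$ is a vertex of $\Gamma_s$.
\end{lemma}

\begin{proof}
Let $a\in\Lambda_s(x)$, and move $a$ along its line so that $F_a(x)=0$. Then $a\leq f(x)$. For $b$ on the segment from $a$ to $f(x)$, one has $H_x\leq F_b\leq F_a$. Hence $F_b(x)=0$ and $e_{F_b}(x)\leq e_{F_a}(x)\leq s$, so the segment lies in $\Lambda_s(x)$. Finally, $w(x,x)=e_{H_x}(x)$.
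\end{proof}

\begin{lemma}\label{lem:roots}
In Algorithm~\ref{alg:pareto}, $r(x)$ is a vertex of $\Gamma_\alpha$ and lies in $K_{H_x}(x,\alpha-\tau)$. Every vertex of $\Gamma_\alpha$ is labeled with its own component of $\Gamma_\beta$.
\end{lemma}

\begin{proof}
Let $H=H_x$ and $r=r(x)$. By Lemma~\ref{lem:tomato}$(a)$, $r$ is a $(\tau-\alpha)$-summit of $H$, with $H(r)\geq0$ and $m_H(x,r)>\alpha-\tau$. By~\eqref{eq:e}, $e_H(r)\leq H(r)+\alpha$, so $r\in\Gamma_\alpha$ by Lemma~\ref{lem:own}.

Now let $x\in\Gamma_\alpha$. The inequality $H(r)\geq0$ means $f(r)\geq f(x)$, so $H_{xr}=H$. Also, $K_H(r,\alpha-\tau)=K_H(x,\alpha-\tau)$, so~\eqref{eq:e} gives $e_H(r)\leq\alpha$. Thus $w(x,r)\leq\alpha\leq\beta$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}.}
We first prove $(i)$ and $(ii)$. The description of $\Gamma_0$ is Lemma~\ref{lem:own}. Put $\delta:=2\eps$. The vectors $f(x)\wedge f(y)$ and $g(x)\wedge g(y)$ differ by at most $\eps$, so $\|H_{xy}-\tilde H_{xy}\|_\infty\leq\delta$. Hence $|w-\tilde w|\leq\delta$ on pairs lying in a same component of $G$. Both weights are infinite on the other pairs. The stability theorem gives $(i)$.

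For $s\leq t$, let $R(s,t)$ be the number of components of $\Gamma_t$ that meet $\Gamma_s$. It is the rank of $H_0(\Gamma_s)\to H_0(\Gamma_t)$, so it counts the points of $\D_\tau(f)$ with $b\leq s$ and $d>t$. By Lemma~\ref{lem:roots}, $N=R(\alpha,\beta)$, which is $(ii)$.

We now prove $(iii)$. The graph $\Gamma_0$ is nonempty, so $(0,\infty)\in\D_\tau(f)$ and $\delta<\mu\leq\alpha$. Since also $2\delta<\beta-\alpha$, we have
\[
\Gamma_{\alpha-\delta}\subseteq\tilde\Gamma_\alpha\subseteq\Gamma_{\alpha+\delta}\subseteq\Gamma_{\beta-\delta}\subseteq\tilde\Gamma_\beta\subseteq\Gamma_{\beta+\delta},
\]
and the same inclusions hold without tildes. No diagram point has $|\min\{\alpha-b,d-\beta\}|\leq\delta$, so
\[
R(\alpha+\delta,\beta-\delta)=R(\alpha-\delta,\beta+\delta)=N.
\]
This equality forces each of the $N$ components of $\Gamma_{\beta-\delta}$ meeting $\Gamma_{\alpha+\delta}$ to meet $\Gamma_{\alpha-\delta}$. It also forces them to remain distinct in $\Gamma_{\beta+\delta}$. Therefore connectivity in $\Gamma_\beta$ and in $\tilde\Gamma_\beta$ induce the same partition $W_1,\dots,W_N$ of the vertices of $\Gamma_{\alpha+\delta}$, and each $W_i$ meets $\Gamma_{\alpha-\delta}$.

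By Lemma~\ref{lem:roots}, the two runs label $x$ with the classes $W_i$ of $r(x)$ and of $\tilde r(x)$ respectively. Both label a vertex of $\Gamma_{\alpha-\delta}$ with its own class. So both have $N$ clusters, and they agree on $\Gamma_{\alpha-\delta}$. Finally, $r(x)$ and $\tilde r(x)$ are vertices of $\Gamma_{\alpha+\delta}$ lying in $K_{H_x}(x,\alpha-\tau-\delta)$, which gives the last assertion of $(iii)$.

It remains to prove $(iv)$. Let $x,y$ be vertices of $\Gamma_\omega$ in a same subgraph of the cover. Then $H_{xy}\leq H_x+\omega$, $H_{xy}\leq H_y+\omega$, and $m_{H_{xy}}(x,y)\geq-\omega$. So $w(x,y)\leq2\omega$, and hence $R(\omega,2\omega)\leq k$.

For a diagram point, let $\kappa:=\min\{\omega-b,d-2\omega\}\leq\omega$. At most $k$ points have $\kappa>0$, and the point $(0,\infty)$ has $\kappa=\omega$. The values $\kappa$ thus cut $(0,\omega)$ into at most $k$ intervals. Let $t$ be the midpoint of a longest one, and set $\alpha=\omega-t$ and $\beta=2\omega+t$. Every diagram point satisfies
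\[
|\min\{\alpha-b,d-\beta\}|=|\kappa-t|\geq\frac{\omega}{2k},
\]
and $(\beta-\alpha)/2\geq\omega/2$. \qed

\paragraph{Proof of Theorem~\ref{thm:two}.}
Suppose that $x\neq y$ have the same value on a slice, normalized so that $F_a(x)=F_a(y)=0$. Each of $f(x),f(y)$ is at least $a$, with equality in some coordinate. By injectivity these coordinates differ, so $a=f(x)\wedge f(y)$. Thus two distinct points tie on at most one line, the line of $H_{xy}$.

It follows that two points of a same $\tau$-mode are adjacent in $\Gamma_0$. Conversely, let $w(x,y)=0$. Then $x$ and $y$ are $\tau$-summits of $H_{xy}$ of height $0$, and $m_{H_{xy}}(x,y)\geq-\tau$. This inequality is strict by the choice of $\tau$, so $x$ and $y$ share a mode of $H_{xy}$.

By Lemma~\ref{lem:roots}, the clusters restrict on the vertices of $\Gamma_0$ to its components. So each mode is contained in a cluster. By Lemma~\ref{lem:own}, the lines on which a given vertex of $\Gamma_0$ is a summit form a nonempty closed interval. The intervals of adjacent vertices meet, which proves $(ii)$.

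Now let $x_0,\dots,x_k$ be a simple path in $\Gamma_0$ whose ends are summits on the same line $\lambda_0$. We must show that the ends share a mode on that line. For $1\leq i\leq k$, let $\lambda_i$ be the line on which $x_{i-1}$ and $x_i$ share a mode, and put $\lambda_{k+1}:=\lambda_0$. Each $x_i$ is a summit on all lines between $\lambda_i$ and $\lambda_{i+1}$. If all the $\lambda_i$ are equal, we are done.

Otherwise, by symmetry, assume $\lambda^*:=\max_i\lambda_i>\lambda_0$. Choose $1\leq i\leq j\leq k$ with $\lambda_i=\dots=\lambda_j=\lambda^*$ and $\lambda_{i-1},\lambda_{j+1}<\lambda^*$. The distinct points $x:=x_{i-1}$ and $y:=x_j$ share a mode at $\lambda^*$, and both are summits for all $\lambda$ slightly below $\lambda^*$. The strict inequality
\[
m_{F_\lambda}(x,y)>\min\{F_\lambda(x),F_\lambda(y)\}-\tau
\]
holds at $\lambda^*$, hence nearby. So $x$ and $y$ share a mode, and therefore tie, on infinitely many lines. This is a contradiction. \qed

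\paragraph{Proof of Theorem~\ref{thm:sheets}.}
We first prove $(i)$. Let $h_a$ and $U_a$ be the height and cap of $M_a$. By Lemma~\ref{lem:isolated}$(a)$, the points of $M_a$ are $\tau$-summits. Membership in a cap is a strict inequality, and $M_b\subseteq M_a$ for $b$ near $a$. Hence
\begin{equation}\label{eq:caps}
U_a\subseteq U_b\quad\text{for all $b$ near $a$.}
\end{equation}

\emph{Step 1: for each $x$, the condition $x\in U_a$ holds for all $a\in\Lambda_\beta(x)$ or for none.}
The condition is open by~\eqref{eq:caps}. To see that it is closed, let $a_k\to a$ in $\Lambda_\beta(x)$ with $x\in U_{a_k}$. Along a subsequence, a fixed point $u$ belongs to all $M_{a_k}\subseteq M_a$. Lemma~\ref{lem:isolated}$(b)$ gives $m_{F_{a_k}}(x,u)>F_{a_k}(u)-\tau$. In the limit, $m_{F_a}(x,u)\geq h_a-\tau>h_a-d_2$, so $x\in U_a$. We conclude because $\Lambda_\beta(x)$ is connected.

Let $A$ be the set of vertices of $\Gamma_\beta$ for which the condition holds. It contains every $M_a$.

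\emph{Step 2: no edge of $\Gamma_\beta$ leaves $A$.}
Let $x\in A$ and $w(x,y)\leq\beta$, and put $a=f(x)\wedge f(y)$. Since $F_a(x),F_a(y)\geq0$, we have $a\in\Lambda_\beta(x)\cap\Lambda_\beta(y)$. So $x\in U_a$, and Lemma~\ref{lem:isolated}$(b)$ gives $h_a\leq e_{F_a}(x)\leq\beta$. Since $2\beta<d_2-\tau$,
\[
m_{F_a}(x,y)\geq-\tau-\beta>\beta-d_2\geq h_a-d_2.
\]
Hence $y\in U_a$, and $y\in A$.

\emph{Step 3: $A$ is connected in $\Gamma_\beta$.}
Let $x,y\in M_a$, and put $b=f(x)\wedge f(y)$. Then $b\geq a+h_a\one$, so $F_b\leq F_a-h_a$ and
\[
0\leq F_b(x)\leq e_{F_b}(x)\leq e_{F_a}(x)-h_a=0.
\]
The same holds for $y$. Thus $x,y$ are $\tau$-summits of $F_b$ of height $0$. They lie in $U_b$ by Step 1, hence in $M_b$. So $m_{F_b}(x,y)>-d_1$ and $w(x,y)=0$.

Each $M_a$ is therefore contained in one component of $\Gamma_\beta$. This component is locally constant in $a$, hence constant. Finally, let $x\in A$, $a=f(x)$ and $u\in M_a$. As $x\in U_a$, Lemma~\ref{lem:isolated} gives $0\leq h_a\leq\beta$ and $m_{H_x}(x,u)>-\tau$. Then $H_{xu}=H_x$ and $e_{H_x}(u)=h_a$, so $w(x,u)\leq\beta$.

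Thus $A$ is a component of $\Gamma_\beta$. Let $C$ be the cluster that it labels. By Lemma~\ref{lem:roots}, a $\tau$-summit of $F_a$ lies in $C$ if and only if it lies in $A$. By Step 1 this means that it lies in $U_a$, that is, in $M_a$.

For the second assertion of $(i)$, let $\tilde M_a$ be the set of maximizers of $\tilde F_a$ on $U_a$. It is an isolated mode by Lemma~\ref{lem:isolated}$(d)$. For $b$ near $a$, Lemma~\ref{lem:isolated}$(c)$ gives a $(d_1+2\eps)$-mode of $\tilde F_b$ inside $\tilde M_a\subseteq U_a\subseteq U_b$. By Lemma~\ref{lem:isolated}$(d)$, this mode is $\tilde M_b$. So $(\tilde M_a)$ is a sheet.

\medskip
We now prove $(ii)$.

\emph{Step 4: sheets and number of clusters.}
All modes are isolated by Lemma~\ref{lem:separated}. Failing to be a $d_1$-summit is an open condition. So, for $b$ near $a$, every $d_1$-summit of $F_b$ is one of $F_a$. With Lemma~\ref{lem:isolated}$(c)$, inclusion is then a bijection from the modes of $F_b$ to those of $F_a$. Inclusions compose, so these local bijections make
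\[
\{(a,M):M\text{ is a mode of }F_a\}\longrightarrow\R^p
\]
a finite covering, whose continuous sections are the sheets. The covering is trivial because $\R^p$ is simply connected. This gives $M^1,\dots,M^N$.

By $(i)$, these sheets give distinct clusters $C_1,\dots,C_N$. Since $\tau-\alpha\in[d_1,d_2]$, each root $r(x)$ lies in some $M^i_{f(x)}$, and then $x\in C_i$. So there is no other cluster.

\emph{Step 5: cores.}
Let $x\in\core_{F_a}(M^i_a,d_1)$. Sheets are constant along diagonal lines, so we may assume $F_a(x)=0$. Then $a\leq f(x)$, and
\[
K':=K_{H_x}(x,-d_1)\subseteq K:=K_{F_a}(x,-d_1).
\]
By climbing, $K'$ meets a mode of $H_x$. Let $M^j_{f(x)}$ be any mode that it meets. The height of this mode is at least $H_x(x)=0$, since otherwise its points in $K'$ would not be $d_1$-summits.

Move $b$ along the segment from $f(x)$ to $a$. The function $F_b$ is nondecreasing along the way. So is the height of $M^j_b$, because by Lemma~\ref{lem:isolated}$(c)$ it is locally the maximum of $F_b$ on a fixed set. This height thus stays nonnegative, and $M^j_b$ is contained in one component of $\{F_b>-d_1\}$. Since $F_b\leq F_a$, it is contained in one component of $\{F_a>-d_1\}$. The latter component is locally constant in $b$, and it equals $K$ at $b=f(x)$. Hence $M^j_a\subseteq K$, which forces $j=i$.

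We have shown that $x\in\core_{H_x}(M^i_{f(x)},d_1)$. By Lemma~\ref{lem:separated}, $r(x)\in M^i_{f(x)}$, so $x\in C_i$.

\medskip
Finally, we prove $(iii)$. By (St), the slices of $g$ are $(d_1+2\eps,d_2-2\eps)$-separated with $N$ modes. The sheets $\tilde M^i$ given by $(i)$ lie in the disjoint caps $U^i_a$, so they account for all these modes. By $(ii)$ applied to $g$, it suffices to show that
\[
\core_{F_a}(M^i_a,d_1+4\eps)\subseteq\core_{\tilde F_a}(\tilde M^i_a,d_1+2\eps).
\]
Let $x$ belong to the left-hand side. Then
\[
\tilde K:=K_{\tilde F_a}(x,\tilde F_a(x)-d_1-2\eps)\subseteq K:=K_{F_a}(x,F_a(x)-d_1-4\eps).
\]
By climbing, $\tilde K$ meets a mode of $\tilde F_a$. If it meets $\tilde M^j_a$, then $K$ meets $U^j_a$, so these two sets are nested. Either $M^j_a\subseteq K$, or $M^i_a$ meets $U^j_a$. In both cases $j=i$. \qed

\paragraph{Proof of Corollary~\ref{cor:finite}.}
The slices of $\hat f$ form the tropical convex hull of the $F_{a^l}$. For $c\in\R^L$,
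\[
\min_l(F_{a^l}-c_l)=F_a,\qquad\text{where }a_j=\max_l(a^l_j+c_l).
\]
This vector satisfies $a_i-a_j\leq\max_l(a^l_i-a^l_j)$ for all $i,j$. In case $(a)$, its line therefore lies between the extreme lines of $\linefam$. In case $(b)$, the line through a vector $a$ meets the box $\prod_j[u_j,v_j]$ if and only if $a_i-a_j\leq v_i-u_j$ for all $i,j$, so our line meets the box. In both cases it is within $\rho$ of a line of $\linefam$.

By (St), all slices of $\hat f$ are $(d_1+2\rho,d_2-2\rho)$-separated. Each $F_{a^l}$ is one of these slices, and $\|\hat f-\hat g\|_\infty\leq\eps$. Apply Theorem~\ref{thm:sheets}$(ii)$ and $(iii)$ to $\hat f$ and $\hat g$. \qed

\paragraph{Proof of Corollary~\ref{cor:sample}.}
Each set of the cover induces a clique of $G$, on which every $f_j$ varies by at most $\omega:=\tau/3$. Theorem~\ref{thm:main}$(iv)$ gives $\alpha<\beta<\tau$ with $\mu\geq\tau/(6k)$. \qed

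\end{document}
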